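# Finite-Sample False Discovery Rate Control for Interactions with a Bounded Response Using Model-X Knockoffs and $p$-values

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop a multiple testing methodology for interactions, defined as departures from additivity of the regression function. It requires independent observations, one exact model-X knockoff copy, and a response with known bounds. No model, sparsity or smoothness is assumed, and the variables in a null interaction may have arbitrary effects of their own. For interactions of every order, we construct test statistics that are exactly standard normal and exactly pairwise independent under their null hypotheses. A step-up rule then controls the false discovery rate (FDR) at level $\alpha$ in finite samples. Beyond a rank depending only on $\alpha$ and $\epsilon$, it uses the Benjamini-Hochberg critical values at level $(1-\epsilon)\alpha$. With weights of bounded kurtosis, it finds almost all of $k$ interactions of strength $\tau$ among $m$ candidates when $n\tau^2$ diverges and exceeds $(2+\epsilon)\log(m/k)$. The constant 2 is minimax when $k\tau\to0$ and $m/k\to\infty$. Two further results, for independent binary covariates, mark the limits of the approach. Mutually independent $p$-values for all pairs of $d\gg n$ variables have trivial average local power. On the logit or probit scale, the detection boundary in $s$-sparse high-dimensional models with $s\le d^{1/3}$ has an additional term $s\log d/n$, although the covariate law is known.

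*Keywords:* Benjamini-Hochberg procedure, factorial design, false discovery rate, interaction, model-X knockoff, pairwise independence.

## 1 Introduction

### 1.1 Overview

Model-X knockoffs (Candès et al., 2018), which extend Barber and Candès (2015), identify relevant variables with finite-sample control of the false discovery rate (FDR) and no model for the response. Once those variables are found, it is natural to ask which of them act together. Gene-gene interactions and the interpretation of fitted neural networks are two examples.

The usual knockoff argument does not answer this question. It rests on the fact that swapping an irrelevant variable with its knockoff preserves the distribution of the data. Two variables that do not interact can both be highly relevant, and then neither can be swapped.

A different use of knockoffs was introduced by Sarkar and Tang (2022) and carried to high-dimensional linear models by Chang, Li, Tang and Zhu (2025). They form the sum and the difference of each variable and its knockoff. The differences give independent $p$-values, to which the Benjamini-Hochberg (BH) procedure (Benjamini and Hochberg, 1995) applies, and the sums give a screening step. See also Li and Fithian (2021) and Biswas and Ramdas (2026). The guarantee of Chang et al. (2025) concerns main effects and is asymptotic. It needs sparsity $o\{n^{1/2}(\log d)^{-3/2}\}$ and a diverging number of strong signals. They leave models beyond linear regression open.

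### 1.2 Multiple testing for interactions

Interactions can be tested as coefficients of a sparse model by debiasing (van de Geer et al., 2014). For a binary response, one can also compare correlations between the classes (Simon and Tibshirani, 2015). These approaches rely on a model and on asymptotic approximations.

Chen, Noble and Lu (2023) and Chen, Jiang, Noble and Lu (2024) apply knockoffs to interactions found by machine learning. They estimate the false discovery proportion (FDP) by counting selected pairs that contain knockoffs. We know of no finite-sample guarantee for these methods that covers two relevant variables acting additively. Row-by-row comparisons with knockoffs are used by Watson and Wright (2021) and Reyero-Lobo, Thirion and Neuvial (2026), who test the relevance of variables.

### 1.3 Motivation, the framework, and our contributions

An observation and its knockoff are opposite vertices of a box in $\mathbb R^d$. Given the box, the observation is a uniformly distributed vertex. Each row of the data is therefore one run of a randomized $2^d$ factorial experiment, whatever the dependence among the covariates. The differences used by Chang et al. (2025) are its main-effect contrasts. We use their products, and obtain four results.

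1. **Validity.** For exact knockoffs and a bounded response, the null statistics for interactions of all orders are exactly normal and pairwise independent. This gives finite-sample FDR control without the factor $\log m$ of Benjamini and Yekutieli (2001), where $m$ is the number of hypotheses (Theorem 1). A two-step version screens and tests on the same rows and uses the unmodified BH procedure (Theorem 2).
2. **Power.** Under a kurtosis condition on the weights, the first procedure attains the minimax boundary for sparse, weak interactions, including its constant (Theorem 3).
3. **Independence.** For independent binary covariates with $d\gg n$, no construction gives mutually independent $p$-values for all pairs with nontrivial average local power (Theorem 4).
4. **Scale.** For the same covariates, testing interaction coefficients in logistic or probit regression at the usual rate requires sparsity at most of order $(n/\log d)^{1/2}$, within the range $s\le d^{1/3}$ (Theorem 5).

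Several ingredients have precedents. Pairwise independence of binary interaction statistics under a global null appears in Zhang (2019); here it holds under composite nulls with unrestricted nuisance effects. Our combination of batches is the inverse normal method of Lehmacher and Wassmer (1999). The constant in Theorem 3 is that of the Gaussian sequence model (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). The lower bound in Theorem 5 uses the second-moment method for sparse mixtures, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

### 1.4 Notation and organization

Let $[d]=\{1,\ldots,d\}$ and $h_r=\sum_{k=1}^{r-1}k^{-1}$. For a vector $\mathbf v$ and $A\subseteq[d]$, let $\mathbf v_A$ and $\mathbf v_{-A}$ be the subvectors inside and outside $A$, and put $\chi_A(\mathbf v)=\prod_{j\in A}v_j$. We write $|\cdot|_0$ for the number of nonzero entries, $|\cdot|_2$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$ norm under the covariate law. A *fair sign* is uniform on $\{\pm1\}$, and $\Phi$ is the standard normal distribution function.

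Section 2 describes the procedures, Section 3 states their guarantees, and Section 4 discusses limitations. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Setting and background

We observe independent copies $(\mathbf x_i,y_i)$, $i\in[n]$, of $(\mathbf x,y)\in\mathbb R^d\times[-1,1]$. Let $f(\mathbf x)=\mathbb E(y\mid\mathbf x)$. For a nonempty $A\subseteq[d]$, the hypothesis of no interaction among the variables in $A$ is

$$H_A:\quad f(\mathbf x)=\sum_{j\in A}g_j(\mathbf x_{-j})\ \text{ almost surely, for some measurable functions }g_j. \tag{1}$$

This is the definition of Friedman and Popescu (2008). Under $H_{\{j,k\}}$, both variables may have main effects, and each may interact with all the remaining variables.

We test a family $\mathcal A$ of $m$ nonempty sets, such as all pairs. For a selected set $\hat{\mathcal S}$, the FDP is $|\{A\in\hat{\mathcal S}:H_A\text{ is true}\}|/(|\hat{\mathcal S}|\vee1)$, and the FDR is its expectation.

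A knockoff $\tilde{\mathbf x}$ is conditionally independent of $y$ given $\mathbf x$, and exchanging $x_j$ with $\tilde x_j$ preserves the law of $(\mathbf x,\tilde{\mathbf x})$ for every $j$. Exact samplers are available for Gaussian laws, hidden Markov models and many graphical models (Candès et al., 2018; Sesia, Sabatti and Candès, 2019; Bates et al., 2021).

### 2.2 Multiple testing with factorial $p$-values

Define the box $\mathbf c$ and the sign vector $\boldsymbol\sigma$ by

$$\mathbf c=\big(x_j+\tilde x_j,\ |x_j-\tilde x_j|\big)_{j\in[d]},\qquad \sigma_j=\operatorname{sign}(x_j-\tilde x_j),$$

where $\sigma_j$ is an independent fair sign if $x_j=\tilde x_j$. Round the response at random to $y^*\in\{\pm1\}$, with $y^*=1$ having probability $(1+y)/2$. Rounding preserves $f$ and leaves a binary response unchanged. The contrast for $A$ in row $i$ is

$$\xi_{i,A}=y_i^*\,\chi_A(\boldsymbol\sigma_i).$$

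Under $H_A$ it is a fair sign. Moreover, with $\triangle$ denoting symmetric difference,

$$\xi_{i,A}\,\xi_{i,A'}=\chi_{A\triangle A'}(\boldsymbol\sigma_i). \tag{2}$$

The response cancels in (2), so the product of two distinct contrasts is a fair sign for every $f$.

Fix a partition of the rows into batches $I_1,\ldots,I_B$; the choice $B=1$ is allowed. For each $b$ and $A$, choose a real weight function $a_{b,A}(\cdot)$ of the box. It may be fitted by any algorithm to the complete data of earlier batches and to independent data. Set

$$T_{b,A}=\sum_{i\in I_b}a_{b,A}(\mathbf c_i)\,\xi_{i,A}.$$

For a weighted sum $T$ of signs, let $T'$ be the sum with the same weights and new independent fair signs. Its *randomized tail probability* is

$$U(T)=\mathbb P'(T'>T)+W\,\mathbb P'(T'=T),$$

where $\mathbb P'$ refers to the new signs only, and $W$ is uniform on $(0,1)$ and drawn afresh for each statistic. Define

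$$Z_A=\sum_{b=1}^B\Big(\frac{|I_b|}{n}\Big)^{1/2}\Phi^{-1}\{1-U(T_{b,A})\},\qquad P_A=2\{1-\Phi(|Z_A|)\}. \tag{3}$$

**Algorithm 1** (step-up procedure for all candidate interactions)

- **Step 1.** Compute $P_A$ in (3) for $A\in\mathcal A$, and order the values as $P_{(1)}\le\cdots\le P_{(m)}$.
- **Step 2.** Given $0<q_0\le q<1$ and an integer $r\ge1$, let $c_k=q_0k$ for $k<r$ and $c_k=qk$ for $k\ge r$. Let $R=\max\{k\in[m]:P_{(k)}\le c_k/m\}$, with $R=0$ if there is no such $k$.
- **Step 3.** Select the $R$ sets with the smallest $p$-values.

The second procedure follows the paired design of Sarkar and Tang (2022) and Chang et al. (2025). It screens with the boxes and tests with the signs.

**Algorithm 2** (screening followed by Benjamini-Hochberg)

- **Step 1.** From $\{(\mathbf c_i,y_i^*)\}_{i=1}^n$, choose in any way a family $\hat{\mathcal A}$ of nonempty sets. For each row $i$, choose a subfamily $\mathcal M_i\subseteq\hat{\mathcal A}$ of pairwise disjoint sets.
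- **Step 2.** In each row $i$, reveal the signs of the variables not covered by $\mathcal M_i$. Choose weights $a_{i,A}$ from everything seen so far.
- **Step 3.** Apply the BH procedure at level $\alpha$ to the values $U\{\sum_{i:A\in\mathcal M_i}a_{i,A}\chi_A(\boldsymbol\sigma_i)\}$, $A\in\hat{\mathcal A}$.

The weights in Algorithm 2 may involve residuals of $y_i^*$. The price is that overlapping candidates must use different rows.

### 2.3 Selection of the critical values and weights

For a target level $\alpha\in(0,1)$ and any $\epsilon\in(0,1)$, take

$$q=(1-\epsilon)\alpha,\qquad r=\Big\lceil\frac{27}{q\epsilon^3}\Big\rceil,\qquad q_0=\min\Big\{q,\frac{\epsilon\alpha}{3h_r}\Big\}. \tag{4}$$

The weights affect only power. Define the *strength* of $A$ under a weight function $a_A$ by

$$\tau_A=\frac{|\mathbb E\{a_A(\mathbf c)\chi_A(\boldsymbol\sigma)f(\mathbf x)\}|}{[\mathbb E\{a_A^2(\mathbf c)\}]^{1/2}}.$$

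For example, let $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and use Gaussian knockoffs with $\operatorname{Cov}(\mathbf x,\tilde{\mathbf x})=\boldsymbol\Sigma-\mathbf D$, where $\mathbf D$ is diagonal and positive definite. Then $\mathbf v=(\mathbf x-\tilde{\mathbf x})/2\sim\mathcal N(\mathbf 0,\mathbf D/2)$ is independent of $\mathbf x+\tilde{\mathbf x}$. Take $a_A=|\chi_A(\mathbf v)|$. If $f$ has bounded continuous derivatives up to order $|A|$, Gaussian integration by parts gives

$$\tau_A=\prod_{j\in A}(D_{j,j}/2)^{1/2}\;\Big|\mathbb E\Big\{\frac{\partial^{|A|}f(\mathbf x)}{\prod_{j\in A}\partial x_j}\Big\}\Big|. \tag{5}$$

## 3 Theoretical guarantees

### 3.1 Overview

We use the following conditions.

**Condition 1.** The triples $(\mathbf x_i,\tilde{\mathbf x}_i,y_i)$ are independent and identically distributed, and $\tilde{\mathbf x}_i$ is an exact knockoff of $\mathbf x_i$.

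**Condition 2.** The response satisfies $|y|\le1$.

**Condition 3.** There is one batch. The weight functions are nonrandom and satisfy $0<\mathbb E(a_A^4)\le C_a\{\mathbb E(a_A^2)\}^2<\infty$ for a constant $C_a$.

FDR control needs only Conditions 1 and 2. Any response with known bounds can be rescaled to meet Condition 2. Condition 3 is used for power. A family and weights obtained from an independent pilot sample are covered by conditioning on that sample.

**Remark 1.** Some restriction on the response is necessary, by the argument of Bahadur and Savage (1956). Subtracting $f(\mathbf x)/\delta$ from $y$ with probability $\delta$ makes every $H_A$ true, and changes the law of the sample by at most $n\delta$ in total variation. A procedure valid for all integrable responses therefore makes a discovery with probability at most $\alpha$ under every law.

### 3.2 Main results

**Theorem 1.** *Let Conditions 1 and 2 hold. For all $n$, $d$, $\mathcal A$ and all weights allowed in Section 2.2, the following assertions hold.*

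*(i) If $H_A$ is true, then $Z_A\sim\mathcal N(0,1)$. If $H_A$ and $H_{A'}$ are true and $A\ne A'$, then $Z_A$ and $Z_{A'}$ are independent.*

*(ii) Algorithm 1 satisfies*

$$\mathrm{FDR}\le\min\{q_0h_r,\ \mathbb P(0<R<r)\}+q\{1+(qr)^{-1/3}\}^2. \tag{6}$$

*In particular, $\mathrm{FDR}\le\alpha$ under (4).*

**Remark 2.** With $q_0=q$, Algorithm 1 is the ordinary BH procedure, and (6) holds for every $r$. Taking $r=\lceil1/q\rceil$ gives $\mathrm{FDR}\le q\{5+\log(1/q)\}$. This has the order of the bound of Su (2018) for mutually independent null $p$-values and arbitrary non-null ones. If $R\to\infty$ in probability, then (6) gives $\limsup\mathrm{FDR}\le q$.

**Theorem 2.** *Let Conditions 1 and 2 hold. Given the information used in Step 1 of Algorithm 2, each null $p$-value is uniform and independent of the vector of all other $p$-values. Moreover,*

$$\mathrm{FDR}=\alpha\,\mathbb E\bigg[\frac{|\{A\in\hat{\mathcal A}:H_A\text{ is true}\}|}{|\hat{\mathcal A}|\vee1}\bigg]\le\alpha .$$

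Our lower bounds use the *binary design*, in which $\mathbf x$ is uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. Here $\tilde{\mathbf x}=-\mathbf x$ is a knockoff. With unit weights, $\tau_A$ is the absolute value of the coefficient of $\chi_A$ in $f$. Procedures in the lower bounds may be randomized and may know the covariate law.

For $\mathcal K\subseteq\mathcal A$ with $|\mathcal K|=k$, define the power $\Psi(\mathcal K)=\mathbb E|\hat{\mathcal S}\cap\mathcal K|/k$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$.*

*(i) Let Conditions 1–3 hold, and let $\tau_A\ge\tau$ for all $A\in\mathcal K$. If*

$$n\tau^2\to\infty,\qquad n\tau^2\ge(2+\epsilon)\log(m/k),\qquad \log(1/q_0)=o(n\tau^2),$$

*then Algorithm 1 has $\Psi(\mathcal K)\to1$.*

*(ii) In the binary design, let the sets in $\mathcal A$ have a common size, and put $f_{\mathcal K}=\tau\sum_{A\in\mathcal K}\chi_A$. Suppose that*

$$k\tau\to0,\qquad m/k\to\infty,\qquad n\tau^2\le(2-\epsilon)\log(m/k).$$

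*Any procedure with $\mathrm{FDR}\le\alpha$ under all $f_{\mathcal K}$ has $\limsup\min_{\mathcal K}\Psi(\mathcal K)\le\alpha$, where $\Psi(\mathcal K)$ is evaluated under $f_{\mathcal K}$.*

Power $\alpha$ is trivial, since one may select everything with probability $\alpha$. The competitor in part (ii) knows the model, $k$ and $\tau$. For Gaussian covariates with $\min_jD_{j,j}$ bounded below, part (i) and (5) show that average mixed derivatives of size $C(\log d/n)^{1/2}$ are found among all pairs, with no sparsity assumption.

**Remark 3.** Theorem 3(i) also bounds the cost of validating an interaction detector that has no error guarantee. Suppose that from $n$ observations it proposes $O(k)$ sets, with weights as in Condition 3, of which $k$ have strength at least $c(\log d/n)^{1/2}$. Run Algorithm 1, with fixed $\alpha$ and $\epsilon$, on $n(\log d)^{-1/2}$ further observations. It controls the FDR whether or not this supposition holds. If it holds, almost all of the $k$ sets are retained as $d\to\infty$.

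### 3.3 Further methodological and theoretical development

The contrasts are not mutually independent: their product over the pairs $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ equals one. In high dimensions, mutual independence is incompatible with local power for any construction.

**Theorem 4.** *In the binary design, let $\mathbb P_0$ correspond to $f=0$, and $\mathbb P_A$ to $f=\tau\chi_A$ with $0<\tau\le1$. Let $\{Q_A\}_{A\in\mathcal A}$ be any possibly randomized $p$-values that are uniform and mutually independent under $\mathbb P_0$. For every $t\in(0,1)$,*

$$\frac1m\sum_{A\in\mathcal A}\mathbb P_A(Q_A\le t)\le t+\Big\{\frac{n(d+1)e^{n\tau^2}}{m}\Big\}^{1/2}.$$

For all pairs and $d/n\to\infty$, the right-hand side tends to $t$ whenever $n\tau^2\le(1-\epsilon)\log(d/n)$. The $p$-value in (3), with one batch and unit weights, tends to zero in probability as soon as $n\tau^2\to\infty$.

We next ask whether (1) could be replaced by additivity on another scale. For a pair $\{j,k\}$, let $\mathcal F_0$ consist of the regression functions that, for each value of $\mathbf x_{-\{j,k\}}$, depend on at most one of $x_j$ and $x_k$. These functions are additive in the pair on every scale. The next result is in the spirit of Shah and Peters (2020).

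**Proposition 1.** *Let $y\in\{\pm1\}$, and let $\mathbf x$ have a known law with full support on a finite product set. Let $\pi$ be the probability that two independent copies of $\mathbf x_{-\{j,k\}}$ coincide. Every test with level $\alpha$ over $\mathcal F_0$ has level at most $\alpha+n^2\pi/2$ over $H_{\{j,k\}}$.*

When $n^2\pi$ is small, a model-free test of no interaction on any scale must therefore be nearly valid for (1). Other scales remain harder even within a parametric model. In the binary design, consider

$$f=F(\eta_{\boldsymbol\theta}),\qquad \eta_{\boldsymbol\theta}=\sum_{|A|\le2}\theta_A\chi_A,\qquad \boldsymbol\theta\in\Theta(s)=\{|\boldsymbol\theta|_0\le s,\ |\boldsymbol\theta|_2\le L\},$$

with null hypotheses $\theta_{\{j,k\}}=0$.

**Condition 4.** The function $F:\mathbb R\to(-1,1)$ is twice continuously differentiable, $F'>0$, and $F'$ and $F''$ are bounded. Also, $F''(\mu)\ne0$ for some $|\mu|<L$.

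The logit and probit links satisfy this condition.

**Theorem 5.** *Let Condition 4 hold and fix $\alpha\in(0,1)$. Let $d\to\infty$ with $3\le s\le d^{1/3}$ and $s\log d\le n\le d^{\gamma}$ for a constant $\gamma$. Put*

$$\varrho=\Big(\frac{\log d}{n}\Big)^{1/2}+\frac{s\log d}{n}.$$

*There are constants $c,C>0$, depending only on $F$, $L$ and $\gamma$, for which the following assertions hold.*

*(i) Some procedure has, uniformly over $\Theta(s)$, probability at least $1-2/d$ of making no false discovery and selecting every pair with $|\theta_{\{j,k\}}|\ge C\varrho$.*

*(ii) For every procedure with $\mathrm{FDR}\le\alpha$ over $\Theta(s)$, there is a model in $\Theta(s)$, consisting of an intercept and one interaction of size at least $c\varrho$, under which $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le\alpha+o(1)$.*

In linear regression, the term $s\log d/n$ comes from an unknown design law, and it can be removed when that law is known (Cai and Guo, 2017; Javanmard and Montanari, 2018). In Theorem 5 it comes from the curvature of the link. Many undetectable interactions of $x_1$ and $x_2$ with other variables together imitate an interaction between $x_1$ and $x_2$.

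Finally, a known second-moment bound can replace Condition 2, at the cost of exact normality and pairwise independence.

**Proposition 2.** *Let Condition 1 hold, let $\mathbb E(y^2)\le V$, and take nonrandom weight functions with $|a_A|\le1$. Put*

$$E_A=\frac1{nV}\Big\{\sum_{i=1}^na_A(\mathbf c_i)\chi_A(\boldsymbol\sigma_i)y_i\Big\}^2.$$

*The BH procedure at level $\alpha$ applied to $\{1/E_A\}$ has $\mathrm{FDR}\le\alpha$. If $|\mathbb E\{a_A(\mathbf c)\chi_A(\boldsymbol\sigma)f(\mathbf x)\}|\ge\tau$ on $\mathcal K$ and $n\tau^2k/(Vm)\to\infty$, then $\Psi(\mathcal K)\to1$.*

## 4 Discussion

One exact knockoff copy suffices to test additivity with finite-sample FDR control, for interactions of any order and a response with a known range or second-moment bound. The guarantee comes from the orthogonality of factorial contrasts, so it does not require the null variables to be irrelevant.

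Several questions remain. The constants in (4) are conservative when there are few discoveries, and we have not studied the procedures numerically. Rounding loses efficiency when the noise is small relative to the range of the response. We have not analyzed the power of Algorithm 2. Theorem 3(ii) is a minimax statement and does not assert optimality for each covariate law. The procedure in Theorem 5(i) uses exhaustive search and serves only to establish the rate.

---

# Supplementary Material

Section A proves Theorems 1–3, Section B proves the results of Section 3.3, and Section C proves the auxiliary lemmas. The value of a constant $C$ may change between occurrences.

## A Proofs of Theorems 1–3

We need two lemmas, proved in Sections C.1 and C.2.

**Lemma L1.** *Let Condition 1 hold with $\mathbb E|y|<\infty$. Then $\boldsymbol\sigma$ is uniform on $\{\pm1\}^d$ and independent of $\mathbf c$. If $H_A$ is true, then*

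$$\mathbb E\{y\chi_A(\boldsymbol\sigma)\mid\mathbf c,\boldsymbol\sigma_{-A}\}=0.$$

*If Condition 2 also holds, the same is true with $y^*$ in place of $y$, and $\chi_A(\boldsymbol\sigma)$ is a fair sign independent of $(\mathbf c,\boldsymbol\sigma_{-A},y^*)$.*

**Lemma L2.** *Suppose that the null $p$-values are uniform and pairwise independent. Then Steps 2 and 3 of Algorithm 1 satisfy (6), whatever the non-null $p$-values are.*

### A.1 Proof of Theorem 1

Let $H_A$ and $H_{A'}$ be true, with $A\ne A'$. By Lemma L1 and (2),

$$\mathbb E(\xi_{i,A}\mid\mathbf c_i)=\mathbb E(\xi_{i,A'}\mid\mathbf c_i)=\mathbb E(\xi_{i,A}\xi_{i,A'}\mid\mathbf c_i)=0.$$

These three moments determine a law on $\{\pm1\}^2$. Hence $(\xi_{i,A},\xi_{i,A'})$ is uniform on $\{\pm1\}^2$ given $\mathbf c_i$.

Condition on any outside data, on all data and randomization of the batches before $b$, and on the boxes of batch $b$. The weights of batch $b$ are then fixed. Since the rows are independent, $(\xi_{i,A})_{i\in I_b}$ and $(\xi_{i,A'})_{i\in I_b}$ are two independent vectors of independent fair signs. Thus $U(T_{b,A})$ and $U(T_{b,A'})$ are conditionally independent and uniform.

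Their normal quantiles therefore have law $\mathcal N(\mathbf 0,\mathbf I_2)$ given the earlier batches. The $B$ pairs of quantiles are thus independent. The squared coefficients in (3) sum to one, so $(Z_A,Z_{A'})\sim\mathcal N(\mathbf 0,\mathbf I_2)$. The same argument applies to a single true null, which proves (i).

Lemma L2 now gives (6). Under (4), we have $(qr)^{-1/3}\le\epsilon/3$, and hence

$$\mathrm{FDR}\le\frac{\epsilon\alpha}{3}+\alpha(1-\epsilon)\Big(1+\frac\epsilon3\Big)^2\le\frac{\epsilon\alpha}3+\alpha\Big(1-\frac\epsilon3\Big)=\alpha.\qquad\square$$

### A.2 Proof of Theorem 2

Condition on $\{(\mathbf c_i,y_i^*)\}_{i=1}^n$ and on any randomization in Step 1. The family $\hat{\mathcal A}$ and the subfamilies $\mathcal M_i$ are then fixed, and the vectors $\boldsymbol\sigma_i$ are independent.

Fix a true null $A\in\hat{\mathcal A}$. Condition further on $\boldsymbol\sigma_{i,-A}$ in the rows with $A\in\mathcal M_i$, on $\boldsymbol\sigma_i$ in the other rows, and on all remaining randomization except the variable $W$ used for $A$. The sets in each $\mathcal M_i$ are disjoint, so this fixes all weights and all other $p$-values. By Lemma L1, the products $\chi_A(\boldsymbol\sigma_i)$ with $A\in\mathcal M_i$ are still independent fair signs. The $p$-value $P_A$ is therefore conditionally uniform, which proves the first assertion.

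Let $R_A$ be the number of BH rejections when $P_A$ is replaced by zero. It is a function of the other $p$-values. The set $A$ is selected exactly when $P_A\le\alpha R_A/|\hat{\mathcal A}|$, and in that case there are $R_A$ rejections. Its contribution to the conditional FDR is therefore

$$\mathbb E\big[R_A^{-1}I\{P_A\le\alpha R_A/|\hat{\mathcal A}|\}\big]=\alpha/|\hat{\mathcal A}|.$$

Summing over the true nulls and taking expectations completes the proof. $\square$

### A.3 Proof of Theorem 3

**Part (i).** Scale the weights so that $\mathbb E(a_A^2)=1$. For $A\in\mathcal K$, the statistic $T_{1,A}$ has mean $\pm n\tau_A$ and variance at most $n$. Since $\tau\le1$, we have $n\to\infty$. By Condition 3, $n^{-1}\sum_ia_A^2(\mathbf c_i)\to1$ in probability, uniformly in $A$.

With one batch, $P_A=2\min\{U(T_{1,A}),1-U(T_{1,A})\}$. Hoeffding's inequality for the new signs, followed by Chebyshev's inequality for $T_{1,A}$, gives

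$$P_A\le2\exp\Big\{-\frac{T_{1,A}^2}{2\sum_ia_A^2(\mathbf c_i)}\Big\}\le2\exp\Big(-\frac{n\tau^2}{2+\epsilon/2}\Big)$$

with probability tending to one, uniformly over $A\in\mathcal K$. Our assumptions imply

$$\frac{n\tau^2}{2+\epsilon/2}-\log\frac mk-\log\frac1{q_0}\to\infty .$$

Thus $\mathcal K'=\{A\in\mathcal K:P_A\le q_0k/(2m)\}$ satisfies $\mathbb E|\mathcal K'|/k\to1$. When $|\mathcal K'|\ge k/2$, every member of $\mathcal K'$ has $P_A\le c_{|\mathcal K'|}/m$, so all of them are selected. This proves (i).

**Part (ii).** Take $k$ disjoint blocks of $M=\lfloor m/k\rfloor$ sets in $\mathcal A$. Form $\mathcal K$ by drawing one set $A_l$ uniformly from each block $l$, independently. The sets have a common size, so $H_A$ is false under $f_{\mathcal K}$ exactly when $A\in\mathcal K$. It suffices to bound the power averaged over this prior.

*Step 1: reduction to short lists.* Fix $u>1$. If $|\hat{\mathcal S}|>uk$, the FDP exceeds $1-1/u$, so this event has probability at most $\alpha/(1-1/u)$. Let $\hat{\mathcal S}_l$ be the part of $\hat{\mathcal S}$ in block $l$ if that part has at most $u^2$ elements, and let it be empty otherwise. When $|\hat{\mathcal S}|\le uk$, at most $k/u$ blocks are emptied. The average power is therefore at most

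$$\frac{\alpha}{1-1/u}+\frac1u+\max_l\mathbb P(A_l\in\hat{\mathcal S}_l). \tag{S.1}$$

*Step 2: change of measure.* Fix $l$ and condition on the sets drawn in the other blocks. Let $\mathbb Q$ be the law of the data under $g=f_{\mathcal K}-\tau\chi_{A_l}$, which does not involve $A_l$. The likelihood ratio of $f_{\mathcal K}$ to $g$ is

$$\Lambda=\prod_{i=1}^n(1+w_i),\qquad w_i=\frac{\tau y_i\chi_{A_l}(\mathbf x_i)}{1+y_ig(\mathbf x_i)}.$$

Since $|g|\le k\tau\to0$, we have $|w_i|=\tau\{1+o(1)\}$ uniformly. Also $\mathbb E_{\mathbb Q}(w_i)=0$. Under $f_{\mathcal K}$, the variable $\log(1+w_i)$ has mean

$$\mathbb E_{\mathbb Q}\{(1+w_i)\log(1+w_i)\}=\tfrac12\tau^2\{1+o(1)\}$$

and variance $O(\tau^2)$. Thus $\log\Lambda$ has mean at most $\{1-\epsilon/2+o(1)\}\log M$ and variance $O(\log M)$. By Chebyshev's inequality, $\mathbb P(\Lambda>M^{1-\epsilon/4})\to0$.

Under $\mathbb Q$, the list $\hat{\mathcal S}_l$ is independent of $A_l$. Hence

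$$\mathbb P(A_l\in\hat{\mathcal S}_l)\le o(1)+M^{1-\epsilon/4}\,\frac{u^2}{M}\to0,$$

uniformly in $l$. Letting $u\to\infty$ in (S.1) proves (ii). $\square$

## B Proofs of the results in Section 3.3

### B.1 Proof of Theorem 4

Let $\mathcal D$ denote the data $\{(\mathbf x_i,y_i)\}_{i=1}^n$. Put $J_A=I(Q_A\le t)$ and $\phi_A=\mathbb E(J_A\mid\mathcal D)$. Any knockoffs count as part of the randomization. Write $\mathrm I(\cdot\,;\cdot)$ for mutual information under $\mathbb P_0$.

Pinsker's inequality gives $2\mathbb E_0(\phi_A-t)^2\le\mathrm I(J_A;\mathcal D)$. The $J_A$ are independent and conditional entropy is subadditive, so

$$\sum_A\mathrm I(J_A;\mathcal D)\le\mathrm I\{(J_A)_{A\in\mathcal A};\mathcal D\}\le n(d+1)\log2 .$$

The last bound is the entropy of $\mathcal D$. The likelihood ratio $\Lambda_A$ of $\mathbb P_A$ to $\mathbb P_0$ has $\mathbb E_0(\Lambda_A^2)=(1+\tau^2)^n\le e^{n\tau^2}$. Therefore

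$$\mathbb P_A(Q_A\le t)-t=\mathbb E_0\{\Lambda_A(\phi_A-t)\}\le\{e^{n\tau^2}\mathbb E_0(\phi_A-t)^2\}^{1/2}.$$

Average over $A$ and apply Jensen's inequality. $\square$

### B.2 Proof of Proposition 1

Let $f$ satisfy $H_{\{j,k\}}$, and fix a value $\mathbf z$ of the other covariates. Write $f=b+g(x_j)+h(x_k)$, where $\max g=-\min g=u$ and $\max h=-\min h=v$. Full support and $|f|\le1$ imply $|b|+u+v\le1$.

If $uv=0$, then $f$ already depends on at most one of the two variables at $\mathbf z$. Otherwise put $\lambda=u/(u+v)$, so that

$$f=\lambda\Big(b+\frac g\lambda\Big)+(1-\lambda)\Big(b+\frac h{1-\lambda}\Big).$$

Both functions in parentheses take values in $[-1,1]$. Choose between them with probabilities $\lambda$ and $1-\lambda$, independently for each $\mathbf z$. This defines a random member of $\mathcal F_0$.

Given covariates whose $n$ values of $\mathbf z$ are distinct, the responses under this mixture are independent with means $f(\mathbf x_i)$. The mixture is therefore within $n^2\pi/2$ in total variation of the law under $f$. The test rejects with probability at most $\alpha$ under the mixture, which proves the claim. $\square$

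### B.3 Proof of Theorem 5

We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $h$ of degree at most two in independent fair signs satisfies

$$\|h\|_p\le(p-1)\|h\|_2,\qquad p\ge2. \tag{S.2}$$

We also need the following lemma, proved in Section C.3.

**Lemma L3.** *Let $c_0=\min_{|u|\le26L}F'(u)$. If $|\boldsymbol\theta|_2,|\boldsymbol\theta'|_2\le L$ and $h$ has degree at most two, then*

$$\|F(\eta_{\boldsymbol\theta})-F(\eta_{\boldsymbol\theta'})\|_2^2\ge\frac{c_0^2}2|\boldsymbol\theta-\boldsymbol\theta'|_2^2,\qquad \mathbb E\{F'(\eta_{\boldsymbol\theta})h^2\}\ge\frac{c_0}2\|h\|_2^2 .$$

**Part (i).** *Step 1: initial estimator.* Take an $n^{-1/2}$-net of $\Theta(s)$ contained in $\Theta(s)$. Since $n\le d^\gamma$, it can be chosen with log-cardinality at most $Cs\log d$. Let $\hat{\boldsymbol\theta}$ minimize the squared prediction error over the net on the first half of the sample.

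For a regression function $g$ from the net, put $\ell_g=(y-g)^2-(y-f)^2$. Then $|\ell_g|\le4$, $\mathbb E(\ell_g)=\|g-f\|_2^2$ and $\mathbb E(\ell_g^2)\le16\|g-f\|_2^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/d$, all the sample means $\bar\ell_g$ satisfy

$$\big|\bar\ell_g-\|g-f\|_2^2\big|\le\tfrac12\|g-f\|_2^2+Cs\log d/n.$$

The net contains a $g$ with $\|g-f\|_2^2\le C/n$. On this event, Lemma L3 therefore gives

$$|\hat{\boldsymbol\theta}-\boldsymbol\theta|_2^2\le Cs\log d/n. \tag{S.3}$$

*Step 2: bias correction.* Let $\boldsymbol\chi=(\chi_A)_{|A|\le2}$ and $\hat\eta=\eta_{\hat{\boldsymbol\theta}}$. With $\hat{\boldsymbol\theta}$ held fixed, put $\mathbf H=\mathbb E\{F'(\hat\eta)\boldsymbol\chi\boldsymbol\chi^\top\}$. This matrix is known, and its eigenvalues are at least $c_0/2$ by Lemma L3. Hence $w_A=(\mathbf H^{-1}\boldsymbol\chi)_A$ is a polynomial of degree at most two with $\|w_A\|_2\le2/c_0$.

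Let $\tilde\theta_A$ be $\hat\theta_A$ plus the mean of $w_A(\mathbf x_i)[y_i-F\{\hat\eta(\mathbf x_i)\}]$ over the second half of the sample. By the definition of $\mathbf H$,

$$\mathbb E\{w_AF'(\hat\eta)(\eta_{\boldsymbol\theta}-\hat\eta)\}=\theta_A-\hat\theta_A.$$

Taylor's formula, (S.2) and (S.3) then bound the conditional bias of $\tilde\theta_A$ by

$$C\|w_A\|_2\,\|\hat\eta-\eta_{\boldsymbol\theta}\|_4^2\le Cs\log d/n.$$

By (S.2), the summands have bounded sub-exponential norm. Bernstein's inequality, with $\log d\le n$, bounds all the random errors by $C(\log d/n)^{1/2}$ with probability at least $1-1/d$. Thus $\max_A|\tilde\theta_A-\theta_A|\le C_1\varrho$ with probability at least $1-2/d$. Selecting the pairs with $|\tilde\theta_A|>C_1\varrho$ proves (i) with $C=3C_1$.

**Part (ii).** It suffices to treat the two terms of $\varrho$ separately.

*Step 1: a mixture of null models.* Let $t=\lfloor(s-1)/2\rfloor$. Draw a uniform $t$-subset $J$ of $\{3,\ldots,d\}$ and independent fair signs $\omega_l$. For a small $\rho>0$, put

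$$\zeta=\rho t^{-1/2}\sum_{l\in J}\omega_lx_l,\qquad f_{J,\omega}=F\Big(\mu+\frac{x_1+x_2}{2}\,\zeta\Big).$$

This model belongs to $\Theta(s)$ when $\rho$ is below a constant depending on $F$ and $L$. Its non-null pairs are $\{1,l\}$ and $\{2,l\}$ for $l\in J$. In particular, $\{1,2\}$ is null.

Let $\bar F=\mathbb E\{F(\mu+\zeta)\}$. This number is the same whether we average over $\mathbf x$ or over $\omega$. The prior mean $f_*$ of $f_{J,\omega}$ equals $F(\mu)$ when $x_1\ne x_2$ and $\bar F$ when $x_1=x_2$. Therefore

$$f_*=F(\mu+\theta_*+\theta_*x_1x_2),\qquad \theta_*=\{F^{-1}(\bar F)-\mu\}/2.$$

The variable $\zeta/\rho$ has mean zero, variance one and fourth moment at most three. As $F''$ is bounded and continuous,

$$\bar F-F(\mu)=\tfrac12F''(\mu)\rho^2+o(\rho^2)$$

as $\rho\to0$, uniformly in $t$. Thus, for small $\rho$, we have $|\theta_*|\asymp\rho^2$, the model $f_*$ belongs to $\Theta(s)$, and $\bar F$ is bounded away from $\pm1$.

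*Step 2: a second-moment bound.* Let $\mathbb P_*$ be the law of the data under $f_*$, and let $\Lambda_{J,\omega}$ be the likelihood ratio of $f_{J,\omega}$ to $f_*$. For two independent draws from the prior, $\mathbb E_*(\Lambda_{J,\omega}\Lambda_{J',\omega'})=(1+\kappa)^n$, where

$$\kappa=\mathbb E\,\frac{(f_{J,\omega}-f_*)(f_{J',\omega'}-f_*)}{1-f_*^2}=\frac{\sum_{e=\pm1}\operatorname{Cov}\{F(\mu+e\zeta),F(\mu+e\zeta')\}}{4(1-\bar F^2)}.$$

Let $N=|J\cap J'|$. Given $\mathbf x_{J\cap J'}$, the variables $\zeta$ and $\zeta'$ are independent. Each covariance above is therefore the covariance of two conditional means given $\mathbf x_{J\cap J'}$. Changing one coordinate changes either conditional mean by at most $2\rho t^{-1/2}\sup F'$. The Efron–Stein and Cauchy–Schwarz inequalities give $|\kappa|\le C_2\rho^2N/t$.

Take $\rho^2=c_1t\log d/n$ with $c_1\le1/(6C_2)$. Since $s\log d\le n$, a small constant $c_1$ also meets the requirements of Step 1. Then $(1+\kappa)^n\le d^{N/6}$. Since $t\le d^{1/3}/2$, for every integer $j\ge1$,

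$$\mathbb P(N\ge j)\le\binom tj\Big(\frac t{d-2}\Big)^j\le\frac{d^{-j/3}}{j!}.$$

It follows that

$$\upsilon:=\mathbb E(Nd^{N/6})\le d^{-1/6}\exp(d^{-1/6})\to0. \tag{S.4}$$

Let $\mathbb P_{\rm mix}$ be the joint law of the prior and the data. Since $\kappa=0$ when $N=0$, the chi-square divergence of its data marginal from $\mathbb P_*$ is at most $\upsilon$. Hence

$$\mathbb P_*(\hat{\mathcal S}\ne\emptyset)\le\mathbb P_{\rm mix}(\hat{\mathcal S}\ne\emptyset)+\upsilon^{1/2}. \tag{S.5}$$

*Step 3: discoveries under the mixture are false.* When $\hat{\mathcal S}\ne\emptyset$, choose one of its pairs uniformly, and let $\hat l$ be the larger index of that pair. Set $\hat l=0$ otherwise. The probability of choosing a null pair is the prior average of the FDR, so it is at most $\alpha$.

A non-null pair requires $\hat l\in J$. Let $G_l$ be the prior mean of $I(l\in J)\Lambda_{J,\omega}$. By the bound of Step 2 and (S.4),

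$$\mathbb P_{\rm mix}(\hat l\in J)\le\mathbb E_*\big(\max_lG_l\big)\le\Big\{\sum_l\mathbb E_*(G_l^2)\Big\}^{1/2}=\big[\mathbb E\{N(1+\kappa)^n\}\big]^{1/2}\le\upsilon^{1/2}.$$

Together with (S.5), this gives $\mathbb P_*(\hat{\mathcal S}\ne\emptyset)\le\alpha+2\upsilon^{1/2}$. Since $|\theta_*|\asymp s\log d/n$, this handles the second term of $\varrho$.

*Step 4: the first term.* Let $\theta=c_2(\log d/n)^{1/2}$ for a small constant $c_2$. For every pair $A$, we have $F(\mu+\theta\chi_A)=b+\tau\chi_A$, where $b$ and $\tau$ do not depend on $A$ and $|\tau|\le C\theta$.

The constant function $b$ is a model in $\Theta(s)$ with no interactions, so $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le\alpha$ under it. The uniform mixture over $A$ has chi-square divergence from this model equal to

$$\binom d2^{-1}\Big\{\Big(1+\frac{\tau^2}{1-b^2}\Big)^n-1\Big\},$$

which tends to zero for small $c_2$. Hence $\mathbb P(\hat{\mathcal S}\ne\emptyset)\le\alpha+o(1)$ for at least one pair $A$. $\square$

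### B.4 Proof of Proposition 2

The summands in $E_A$ are independent with second moment at most $V$. Under $H_A$ they have mean zero by Lemma L1, so $\mathbb E(E_A)\le1$. Wang and Ramdas (2022) show that the BH procedure, applied to the reciprocals of nonnegative statistics with null means at most one, controls the FDR under arbitrary dependence.

For $A\in\mathcal K$, Chebyshev's inequality gives $E_A\ge n\tau^2/(4V)$ with probability at least $1-4V/(n\tau^2)$, which tends to one. Eventually $n\tau^2/(4V)\ge2m/(\alpha k)$. The last step in the proof of Theorem 3(i) now applies with $q_0=q=\alpha$. $\square$

## C Proofs of Lemmas L1–L3

### C.1 Proof of Lemma L1

Swapping $x_j$ with $\tilde x_j$, and reversing the sign reserved for a tie in coordinate $j$, preserves the joint law. It fixes $\mathbf c$ and reverses only $\sigma_j$. Hence $\boldsymbol\sigma$ is uniform given $\mathbf c$.

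The covariate vector is the vertex $\mathbf x(\mathbf c,\boldsymbol\sigma)$ of the box, and its $j$-th coordinate depends on $\boldsymbol\sigma$ only through $\sigma_j$. Conditional independence of $\tilde{\mathbf x}$ and $y$ gives $\mathbb E(y\mid\mathbf c,\boldsymbol\sigma)=f\{\mathbf x(\mathbf c,\boldsymbol\sigma)\}$. Under Condition 2, the same holds for $y^*$.

Each sign vector has conditional probability $2^{-d}$. So under $H_A$, the identity in (1) holds at all vertices of almost every box. The term $g_j$ does not involve $\sigma_j$, and its product with $\chi_A(\boldsymbol\sigma)$ averages to zero over $\sigma_j$. Summing over $j\in A$ proves the stated identity for $y$ and for $y^*$.

Finally, $\mathbb E\{\chi_A(\boldsymbol\sigma)\mid\mathbf c,\boldsymbol\sigma_{-A}\}=0$, and every function of $y^*\in\{\pm1\}$ is affine in $y^*$. Therefore $\mathbb E\{\chi_A(\boldsymbol\sigma)\mid\mathbf c,\boldsymbol\sigma_{-A},y^*\}=0$, which is the last assertion. $\square$

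### C.2 Proof of Lemma L2

*Small numbers of rejections.* Let $\kappa_A$ be the smallest integer $k\ge1$ with $P_A\le c_k/m$. A selected set has $\kappa_A\le R$. Hence

$$\mathbb E\{\mathrm{FDP}\cdot I(R<r)\}\le\sum_{A\text{ null}}\mathbb E\,\frac{I(\kappa_A<r)}{\kappa_A}\le\sum_{k<r}\frac{q_0}{k}=q_0h_r.$$

The left-hand side is also at most $\mathbb P(0<R<r)$.

*Large numbers of rejections.* For real $u>0$, let $N(u)$ be the number of null $p$-values not exceeding $qu/m$. Uniformity gives $\mathbb E\{N(u)\}\le qu$, and pairwise independence gives $\operatorname{Var}\{N(u)\}\le qu$.

Fix $\delta>0$ and put $u_l=r(1+\delta)^l$. If $u_{l-1}\le R\le u_l$, then

$$\mathrm{FDP}=\frac{N(R)}R\le(1+\delta)\frac{N(u_l)}{u_l}.$$

Moreover,

$$\mathbb E\sup_{l\ge1}\frac{N(u_l)}{u_l}\le q+\Big[\sum_{l\ge1}\frac{\operatorname{Var}\{N(u_l)\}}{u_l^2}\Big]^{1/2}\le q+\Big(\frac q{r\delta}\Big)^{1/2}.$$

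Taking $\delta=(qr)^{-1/3}$ gives $\mathbb E\{\mathrm{FDP}\cdot I(R\ge r)\}\le q(1+\delta)^2$. Adding the two bounds proves (6). $\square$

### C.3 Proof of Lemma L3

The functions $\chi_A$ are orthonormal, so $\|\eta_{\boldsymbol\theta}\|_2=|\boldsymbol\theta|_2$. By Markov's inequality, the event $\mathcal E=\{|\eta_{\boldsymbol\theta}|\vee|\eta_{\boldsymbol\theta'}|\le26L\}$ satisfies $\mathbb P(\mathcal E^{\rm c})\le2/26^2<1/18^2$. For $h$ of degree at most two, (S.2) gives

$$\mathbb E\{h^2I(\mathcal E^{\rm c})\}\le\|h\|_4^2\,\mathbb P(\mathcal E^{\rm c})^{1/2}\le\|h\|_2^2/2 .$$

Hence $\mathbb E\{h^2I(\mathcal E)\}\ge\|h\|_2^2/2$. On $\mathcal E$, the derivative $F'$ is at least $c_0$ on the interval between $\eta_{\boldsymbol\theta}$ and $\eta_{\boldsymbol\theta'}$. This proves the second inequality. The first follows from the mean value theorem with $h=\eta_{\boldsymbol\theta}-\eta_{\boldsymbol\theta'}$. $\square$
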